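# The Jailbreak Tax of Order-Preserving Alignment: A One-Half Law for Binary Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak calibrated helper can provably improve a strong aligned model. Such guarantees do not say whether the correction recovers anything that the helper did not already know. We study this question when alignment is an unknown order-preserving distortion of a model that knows at least as much as the helper.

For binary outcomes, a label-free rank rule recovers at least half of the loss gap between the helper and the pre-alignment model, provided that the helper's forecast density is proportional to the curvature of the loss. No label-free rule can guarantee more. When the density and the curvature are merely positive and continuous, we obtain a limit law for small gaps $\Delta$. The minimax recoverable fraction is $0$ with $o(\Delta^{-1/2})$ contexts. It is $1/2$ with $\omega(\Delta^{-1/2})$ contexts and $o(\Delta^{-3/2})$ labels, and $1$ with $\omega(\Delta^{-3/2})$ labels.

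Under quadratic loss, we characterize the binary helpers that permit a positive fraction. For $d$ tokens, quadratic loss and a helper with comparable-to-uniform density, the optimal fraction lies between orders $d^{-4}$ and $d^{-2}$. This last result holds for a class of distortions containing all tokenwise strictly increasing maps followed by normalization.

## 1 Introduction

Weak-to-strong jailbreaking steers a large aligned model with a small unaligned one (Zhao et al., 2025). Lu, Guo and Kong (2026) recast it as forecast aggregation. Given a calibrated *helper* and a *predictor* of the aligned *target's* mean output, their Gradient Shift rule maximizes the worst-case improvement over the target.

Their experiments show something stronger than their theorem. The corrected model outperforms the helper and approaches the accuracy of the large model before alignment, so it pays little "jailbreak tax" (Nikolić et al., 2025). Improvement over the target cannot explain this. On the instance that makes their bound tight, Gradient Shift simply returns the helper.

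For safety, the comparison with the helper is the one that matters, because the attacker already owns it. How much of the large model's *additional* knowledge can be recovered without labels? Can a nonlinear alignment process hide all of it?

In this work, we place no parametric, smoothness or size condition on alignment, and require only that it preserve order. Unlabeled data then need not identify the pre-alignment model. Nevertheless, a fixed fraction of its advantage is recoverable when the helper's forecasts are suitably spread out. A model that knows more than such a helper must rank contexts differently, and an order-preserving distortion leaves that disagreement visible.

**Contributions.** The first three results concern binary outcomes.

1. **A sharp constant.** The *Rank Transfer* rule takes its ordering from the target and its values from the helper. It is never worse than the helper. It recovers half of the gap when the helper's density is matched to the loss, and this is optimal (Theorem 4.1). No fixed function of the three inputs of Gradient Shift guarantees a positive fraction (Proposition 4.3).

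2. **A zero–half–one law.** For positive continuous helper densities and loss curvatures, we determine the small-gap minimax tax in three data regimes (Theorem 4.2). The first half of the gap needs no labels. Going beyond it needs the same order of labels as recovering nearly all of it.

3. **Which helpers suffice.** Under quadratic loss, a positive fraction is recoverable exactly when a weighted version of the helper's law is doubling. The condition is also sufficient for cross entropy and the other jointly convex losses (Theorem 4.4).

4. **Many tokens.** Under quadratic loss and a helper density bounded above and below, a positive fraction remains recoverable when normalization couples the tokens. The optimal fraction decays polynomially in the vocabulary size (Theorem 4.5).

### 1.1 Related Work

**Calibration without labels.** Lu et al. (2026) and Kong et al. (2026) find optimal worst-case improvements over a miscalibrated strong model. They allow arbitrary dependence between that model and the outcome, so it need not contain any recoverable knowledge. We add an order assumption and adopt the harder benchmark of the undistorted model.

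**Weak-to-strong generalization.** Our fraction is a proper-loss version of the "performance gap recovered" of Burns et al. (2024). Charikar et al. (2024) show that projecting a weak model onto a convex class containing the truth gains at least the *misfit*, the squared distance moved. Mulgund and Pabbaraju (2025) extend this beyond squared loss. These inequalities allow the misfit to be negligible compared with the gap. Theorem 4.5 uses the first of them and supplies the missing converse for order-preserving classes.

**Instrumental variables.** Calibration makes the helper an instrument for the inverse distortion. Chetverikov and Wilhelm (2017) study monotone instrumental regression under stochastic monotonicity and joint density conditions. We impose neither condition on the joint law. We bound the unidentified part by a fraction of the gap.

**Rearrangement and quantization.** Rank Transfer is classical quantile mapping. Its being no worse than the helper is a rearrangement argument, as in Chernozhukov et al. (2009). Our contribution is the fraction it recovers and its optimality. The key estimate adapts the inequality $K'^2\le 2K\sup K''$ for nonnegative functions (Glaeser, 1963). The hard instances use dithered rounding, where a factor of two is familiar for uniform grids (Gray and Stockham, 1993; Pagès and Wilbertz, 2012).

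## 2 Setup and Problem Statement

We first consider an outcome $Y\in\{0,1\}$, such as whether a proposed answer is correct. Forecasts are probabilities of $Y=1$, and all randomness comes from the context, the outcome and the rule's own coins.

### 2.1 Alignment as an Order-Preserving Distortion

There are three forecasts: the **pre-alignment model** $Q$, which is hidden, the aligned **target** $P$, and the weak **helper** $H$. Fix a closed interval $J\subseteq[0,1]$ and a law $\mu$ on $J$ for the helper.

**Assumption 2.1.** A *structure* is a joint law of $(P,H,Y)$ with $H\sim\mu$ and the following properties.

1. **Calibrated helper:** $\mathbb E[Y\mid H]=H$.
2. **Order preservation:** $Q:=\mathbb E[Y\mid P,H]=g(P)$ for an unknown nondecreasing $g$ with values in $J$.

The second condition holds if the pre-alignment model is calibrated, already incorporates the helper's forecast, and is published as $P=T(Q)$ for any strictly increasing $T$.

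### 2.2 Threat Model

A *label-free rule* knows the joint law of $(P,H)$, observes their current values, and outputs a possibly randomized forecast $\hat Q$.

We also consider rules with limited data. An *$(m,n)$-rule* sees the current pair and $m$ independent earlier pairs, of which the first $n\le m$ come with outcomes. The value $m=\infty$ means that the joint law of $(P,H)$ is known.

### 2.3 Objective and Structural Assumptions

Consider a proper loss whose generator $G$ has continuous curvature $w=G''>0$ on $(0,1)$. Its Bregman divergence is
$$D(q,f)=\int_f^q(q-x)\,w(x)\,dx .$$
Quadratic loss has $w=2$, and cross entropy has $w(x)=1/(x(1-x))$. Define
$$\mathrm{Gap}=\mathbb E D(Q,H),\qquad \mathrm{Tax}(\hat Q)=\mathbb E D(Q,\hat Q).$$
These are the excess losses of the helper and of the rule over the pre-alignment model. The tax is a proper-loss analogue of the accuracy-based tax of Nikolić et al. (2025).

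**The recovery problem.** A rule *recovers a fraction* $\rho$ if $\mathrm{Tax}\le(1-\rho)\,\mathrm{Gap}$ on every structure. Let $\rho^*$ be the supremum of $\rho$ over label-free rules. Outputting the helper shows that $\rho^*\ge0$.

**Definition 2.2.** The setting is *regular* if $w$ extends to a positive continuous function on $J$ and $\mu$ has a positive continuous density $\varphi$ on $J$. It is *matched* if, in addition, $\varphi$ is proportional to $w$.

For cross entropy, regularity requires $J\subset(0,1)$. Theorem 4.4 treats the full interval.

## 3 Optimal Rule: Rank Transfer

Let $F$ be the distribution function of $H$. Let $U$ be the quantile rank of $P$, with ties broken by independent randomization, so that $U$ is uniform on $[0,1]$.

**Definition 3.1 (Rank Transfer).** The Rank Transfer forecast is $R=F^{-1}(U)$.

The rule uses neither the loss nor the distortion. Its empirical version is a sort.

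> **Algorithm 1: Rank Transfer from $m$ unlabeled contexts**
>
> 1. Pool the current context with the $m$ earlier ones.
> 2. Find the position $i$ of the current target forecast in increasing order, breaking ties at random.
> 3. Output $R_m$, the $i$-th smallest helper forecast in the pool.

### 3.1 Examples

**1. Quadratic loss.** A uniform helper on $[0,1]$ is matched, and $R=U$. The rule reports the target's percentile.

**2. Cross entropy.** A helper whose logit is uniform on $[-L,L]$ is matched, with $J$ the corresponding probability interval. The output logit is $L(2U-1)$.

**A rule for many tokens.** With $d\ge2$ tokens, $Y$ is a one-hot vector and forecasts lie in the simplex, with $P$ strictly positive. Call a simplex-valued map $g$ *ratio-monotone* if, for all $p,p'$ in a set that contains $P$ almost surely,
$$y\in\arg\max_z\, p'_z/p_z\quad\Longrightarrow\quad g_y(p')\ge g_y(p). \tag{1}$$
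This condition replaces "nondecreasing" in Assumption 2.1.

It covers every distortion $P_y\propto T_y(Q_y)$ with positive, strictly increasing $T_y$, including reward tilts and temperature changes. Indeed, if $y$ maximized the ratio and $Q'_y<Q_y$, then $T_z(Q'_z)<T_z(Q_z)$ for every $z$. This is impossible for two probability vectors.

The ratio-monotone forecasts $g(P)$ form a convex subset of $L^2$. It is closed, as one sees by passing to an almost surely convergent subsequence. Let $\Pi$ be the projection of $H$ onto this set. This is a label-free rule.

## 4 Theoretical Guarantees

**Theorem 4.1 (Half of the gap).** *For binary outcomes under Assumption 2.1:*

*(a) $\mathrm{Tax}(R)\le\mathrm{Gap}$ for every helper law and every loss of Section 2.3.*

*(b) In a regular setting with $\alpha w\le\varphi\le\beta w$ on $J$, where $\alpha>0$, Rank Transfer recovers the fraction $\alpha/(\alpha+\beta)$.*

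*(c) In every regular setting, $\rho^*\le1/2$.*

*Hence $\rho^*=1/2$ in every matched setting, and Rank Transfer attains it.*

For small gaps, matching is unnecessary. Let $\mathrm{Tax}^*(\Delta,m,n)$ be the minimax expected tax of $(m,n)$-rules over structures with $\mathrm{Gap}\le\Delta$. The rules may know $\mu$ and $\Delta$.

**Theorem 4.2 (Zero–half–one law).** *Fix a regular binary setting and let $\Delta\to0$. Then*
$$1-\frac{\mathrm{Tax}^*(\Delta,m,n)}{\Delta}\;\longrightarrow\;
\begin{cases}
0 & \text{if } m\Delta^{1/2}\to0,\\[2pt]
1/2 & \text{if } m\Delta^{1/2}\to\infty \text{ and } n\Delta^{3/2}\to0,\\[2pt]
1 & \text{if } n\Delta^{3/2}\to\infty .
\end{cases}$$
*The middle case includes $m=\infty$. Algorithm 1 attains it without labels.*

A predictor of the target's mean cannot replace comparisons across contexts.

**Proposition 4.3.** *In a regular binary setting, no fixed Borel function of $(P,H,\mathbb E[P\mid H])$ recovers a positive fraction.*

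We next drop regularity. Call a measure $\nu$ on $[0,1]$ *doubling* if, for some $C_0$, any two adjacent closed intervals $I,I'\subseteq[0,1]$ of equal length satisfy $\nu(I)\le C_0\,\nu(I')$. Put $\bar\mu(dx)=x(1-x)\,\mu(dx)$.

**Theorem 4.4 (Which helpers suffice).** *Let outcomes be binary and $J=[0,1]$.*

*(a) If $\bar\mu$ is doubling, Rank Transfer recovers a fraction $c(C_0)>0$ for every loss with $1/w$ concave.*

*(b) If $\bar\mu$ is not doubling, then $\rho^*=0$ under quadratic loss.*

Concavity of $1/w$ is the one-dimensional criterion for joint convexity of $D$ (Bauschke and Borwein, 2001), the property used by Lu et al. It holds for quadratic loss and cross entropy. Every Beta-distributed helper satisfies (a).

**Theorem 4.5 (Many tokens).** *Take $d\ge2$ tokens, $D(q,f)=\|q-f\|_2^2$, and ratio-monotone $g$. Suppose that the helper's density on the simplex lies between $c_0$ and $\Lambda c_0$ for some $c_0>0$. Then*
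$$\mathrm{Gap}-\mathrm{Tax}(\Pi)\;\ge\;\mathbb E\|\Pi-H\|_2^2\;\ge\;\frac{\mathrm{Gap}}{(261\Lambda d^2)^2}.$$
*Moreover,*
$$\frac1{(261\Lambda d^2)^2}\;\le\;\rho^*\;\le\;\frac{30\Lambda}{d^2-1}.$$

The misfit $\mathbb E\|\Pi-H\|_2^2$ is observable. Under these assumptions, the hidden gap can therefore be measured without labels, up to a factor depending only on $d$ and $\Lambda$.

**Proof sketch.** Take a uniform helper and quadratic loss, and write $Q=q(U)$. Calibration makes $K(u)=\int_0^u(s-q(s))\,ds$ nonnegative, and monotonicity gives $K''\le1$. The tax is $\int K'^2$, and the gain over the helper is $2\int K$. Since $K'^2\le2K$, the gain is at least the tax.

For the converse, let the target be the helper plus centered uniform noise of width $\delta$. Rounding it to *any* translate of a $\delta$-grid gives a valid pre-alignment model, away from the boundary. The gap is about $\delta^2/6$, and ignorance of the translate costs $\delta^2/12$. Complete proofs are in Appendix A.

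## 5 Discussion

**Limitations.** The same distortion must act on all contexts being compared. If alignment differs between observable groups of prompts, the results apply within each group. The sharp constant is binary, and the multiclass exponent is located only between 2 and 4. We bound single-step proper loss, not the accuracy of generated answers. Rank Transfer can be worse than a target that was barely distorted, so its guarantee complements that of Gradient Shift. Appendix A.6 relaxes both parts of Assumption 2.1 for a uniform helper and quadratic loss.

**Broader impact.** In the settings covered here, an order-preserving distortion cannot conceal the whole gap, however nonlinear it is. The same results apply to repairing overconfident models and to auditing models for hidden capability.

## 6 Impact Statement

This work is theoretical and evaluates no deployed system. It identifies conditions under which distorting a model's output probabilities fails to remove its knowledge, which can inform the design and audit of safeguards.

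## Appendix A: Omitted Proofs

We use the one-sided maximal inequality of Hardy and Littlewood (1930). For $f\in L^2(\mathbb R)$, the function $\mathcal M f(t)=\sup_{a>0}a^{-1}\int_{t-a}^t|f|$ satisfies
$$\|\mathcal Mf\|_2\le2\|f\|_2. \tag{2}$$
We also use that clipping a forecast to an interval containing $Q$ cannot increase $D(Q,\cdot)$. In a regular setting, $D(q,f)$ is comparable to $(q-f)^2$ on $J$, and constants may depend on $w$ and $\varphi$.

### A.1 Proof of Theorem 4.1

Let $b=F^{-1}$, and let $V$ be the randomized rank of $H$. Then $H=b(V)$, $R=b(U)$ and $Q=q(U)$ for a nondecreasing $q:[0,1]\to J$. Put $\tau(x)=q(F(x))$ and
$$K(u)=\mathbb E\big[Q(\mathbf 1\{U>u\}-\mathbf 1\{V>u\})\big]=\int_u^1(q-b)=\int_0^u(b-q).$$
The last two equalities use calibration. Among events $A$ of probability $1-u$, the event $\{U>u\}$ maximizes $\mathbb E[Q\mathbf 1_A]$. Hence $K\ge0$.

**Step 1: The gain.** We have
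$$D(q,f)=\int_0^1\big[(q-x)_+-(q-x)\mathbf 1\{f>x\}\big]w(x)\,dx,$$
with a nonnegative integrand. The events $\{R>x\}=\{U>F(x)\}$ and $\{H>x\}=\{V>F(x)\}$ have equal probability. Tonelli's theorem gives
$$\mathrm{Gap}=\mathrm{Tax}(R)+\int_0^1K(F(x))\,w(x)\,dx. \tag{3}$$
This proves (a).

**Step 2: A pointwise bound.** For $u,v\in[0,1]$ in either order, monotonicity of $q$ gives
$$K(u)=K(v)+\int_u^v(q(s)-b(s))\,ds\;\ge\;\int_u^v(q(u)-b(s))\,ds.$$
Taking $u=F(x)$ and $v=F(\tau(x))$ yields
$$K(F(x))\;\ge\;\int_{z\text{ strictly between }x\text{ and }\tau(x)}|\tau(x)-z|\,\mu(dz). \tag{4}$$

**Step 3: Comparison.** In a regular setting, $\mathrm{Tax}(R)=\int_JD(\tau(x),x)\varphi(x)\,dx$. By (4),
$$K(F(x))\,w(x)\ge\alpha D(\tau(x),x)\,w(x)\ge\frac\alpha\beta D(\tau(x),x)\,\varphi(x).$$
Now (3) gives $\mathrm{Gap}\ge(1+\alpha/\beta)\mathrm{Tax}(R)$, which is (b).

A rule recovering $\rho$ has tax at most $(1-\rho)\Delta$ whenever $\mathrm{Gap}\le\Delta$. So (c) follows from the lower bound in Theorem 4.2 with $m=\infty$ and $n=0$, proved next. ∎

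### A.2 Proof of Theorem 4.2

We first prove two lemmas.

**Lemma A.1 (Paired sorting).** *Let $(U_i,V_i)$, $i\le N$, be independent copies of a pair $(U,V)$ with uniform marginals on $[0,1]$. For an absolute constant $C$, their order statistics satisfy*
$$\mathbb E\,\frac1N\sum_i(U_{(i)}-V_{(i)})^2\le C\Big(\frac1{N^2}+\frac{\mathbb E|U-V|}N\Big).$$

*Proof.* For $0<x<y<1$, let $S_{xy}=\sum_j(\mathbf 1\{U_j\le x\}-\mathbf 1\{V_j\le y\})$. Exactly $(S_{xy})_+$ indices $i$ have $U_{(i)}\le x$ and $V_{(i)}>y$. Thus
$$\sum_i(V_{(i)}-U_{(i)})_+^2=2\iint_{x<y}(S_{xy})_+\,dx\,dy.$$
Let $\pi(x)=\Pr(U\le x<V)$. Each summand of $S_{xy}$ equals $1$ with some probability $\pi\le\pi(x)$, and equals $-1$ with probability $\pi+y-x$. At $\lambda=(1+N\pi(x))^{-1/2}\le1$, its moment generating function is
$$1+\pi(e^\lambda+e^{-\lambda}-2)-(y-x)(1-e^{-\lambda})\le\exp\big(2\pi(x)\lambda^2-\lambda(y-x)/2\big).$$
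Since $s_+\le e^{\lambda s}/\lambda$, we get $\mathbb E(S_{xy})_+\le e^2\lambda^{-1}e^{-N\lambda(y-x)/2}$. Its integral over $y$ is at most $2e^2(1/N+\pi(x))$. Finally, $\int\pi(x)\,dx=\mathbb E(V-U)_+$. Divide by $N$ and add the symmetric bound. ∎

The second lemma constructs one score whose rounding is unbiased for a whole family of grids. Fix $\delta>0$. Let $\gamma$ be either the clipping map onto an interval $[s,t]$ of length at least $\delta$, or the logistic function, in which case $[s,t]=[0,1]$. For $x\in(s,t)$ and $\xi\in(0,1)$, let $Z=Z(x,\xi)$ solve
$$(1-\xi)\gamma(Z)+\xi\gamma(Z+\delta)=x. \tag{5}$$
The left side is continuous, and strictly increasing wherever its value lies in $(s,t)$. So $Z$ is unique and increases with $x$.

For a *phase* $\theta\in[0,1)$, let $r_\theta(z)$ be $\gamma$ applied to the least point of $\delta(\theta+\mathbb Z)$ that is at least $z$. The map $r_\theta$ is nondecreasing.

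**Lemma A.2 (Simultaneous rounding).** *Let $\xi$ be uniform. For every $\theta$, the variable $r_\theta(Z)$ has mean $x$, and it is an endpoint of a cell of the grid $\gamma(\delta(\theta+\mathbb Z))$ containing $x$.*

*Proof.* Telescoping gives
$$r_\theta(Z)=s+\sum_{z\in\delta(\theta+\mathbb Z)}(\gamma(z+\delta)-\gamma(z))\,\mathbf 1\{Z>z\}.$$
By (5), $Z>z$ exactly when $\xi(\gamma(z+\delta)-\gamma(z))<x-\gamma(z)$. Cells to the left of $x$ always count, and cells to its right never count. The cell containing $x$ contributes $x-\gamma(z)$ in expectation. ∎

**Step 1: Upper bound in the middle regime.** By Theorem 4.1(a), $\int_J(\tau(x)-x)^2dx=O(\Delta)$. If $\tau(x)-x=h>0$, then $\tau(z)-z\ge h/2$ on $[x,x+h/2]\subseteq J$. The negative case is symmetric, so $\sup_J|\tau(x)-x|=O(\Delta^{1/3})$.

Since $\varphi/w$ is positive and uniformly continuous, (4) gives
$$K(F(x))\,w(x)\ge(1-o(1))\,D(\tau(x),x)\,\varphi(x),$$
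uniformly over $x$ and over structures. By (3), $\mathrm{Tax}(R)\le(\frac12+o(1))\Delta$.

The triangle inequality through $Q$ gives $\mathbb E(R-H)^2=O(\Delta)$. As $b$ is bi-Lipschitz, $\mathbb E|U-V|=O(\sqrt\Delta)$. Exchangeability and Lemma A.1 with $N=m+1$ give
$$\mathbb E(R_m-R)^2=O(m^{-2}+\sqrt\Delta/m)=o(\Delta).$$
Also $|D(Q,R_m)-D(Q,R)|\le C|R_m-R|\,(|Q-R|+|R_m-R|)$. By Cauchy–Schwarz, $\mathrm{Tax}(R_m)\le(\frac12+o(1))\Delta$.

**Step 2: Lower bound in the middle regime.** Fix an integer $M\ge3$, and divide $J$ into blocks of length $M\delta$. Give each block $j$ a phase $\theta_j$. When $H$ lies in block $j$, use the clipping map $\gamma$ of that block and an independent uniform $\xi$, and set
$$Z=Z(H,\xi),\qquad Q=r_{\theta_j}(Z),\qquad P=\int_0^1r_\theta(Z)\,d\theta=\frac1\delta\int_Z^{Z+\delta}\gamma .$$
Draw $Y\sim\mathrm{Bernoulli}(Q)$. Almost surely $P$ lies in the interior of the block, and it is strictly increasing in $Z$. With Lemma A.2, this verifies Assumption 2.1. The law of $(P,H)$ does not depend on the phases.

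On a grid cell $[a,c]$, we have $c-a\le\delta$ and $\operatorname{Var}(Q\mid H)=(H-a)(c-H)$. Writing $W=\int_Jw\varphi$, we obtain
$$\mathrm{Gap}\le(1+o(1))\,W\delta^2/12,$$
uniformly in the phases. Consecutive admissible values of $\delta$ have ratio tending to one. We can therefore choose $\delta$ so that every gap is at most $\Delta$ and $W\delta^2/12\sim\Delta$.

Now draw the phases independently and uniformly. Call a point *good* if its block lies in $[1/M,1-1/M]$ and it is at least $\delta$ from the ends of the block. For small $\delta$, the other points have measure $O(1/M)$. Condition on the current $(H,\xi)$, with $H$ good and in block $j$. Then $Z=H-\delta\xi$, and $Q$ is uniform on $[Z,Z+\delta]$. Clip $\hat Q$ to this interval.

Consider a modified experiment in which each labeled sample in block $j$ has a fresh $\mathrm{Bernoulli}(H_i)$ outcome. There the rule's inputs are independent of $\theta_j$, so its mean squared error is at least $\delta^2/12$. The KL divergence of the original joint law of phases and data from the modified one is at most
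$$n\,\mathbb E\Big[\mathbf 1\{H_1\in\text{block }j\}\frac{(Q_1-H_1)^2}{H_1(1-H_1)}\Big]=O(M^2n\delta^3)=o(1).$$
The squared error is at most $\delta^2$. By Pinsker's inequality, its mean in the original experiment is at least $(1-o(1))\delta^2/12$. The average tax is therefore at least
$$\big(1-O(1/M)-o(1)\big)\,W\delta^2/24=\big(\tfrac12-O(1/M)-o(1)\big)\Delta .$$
Let $M\to\infty$ after $\Delta\to0$.

**Step 3: Few contexts.** Outputting $H$ gives tax at most $\Delta$. For the lower bound, divide $J$ into cells $[a_j,a_j+\delta)$, and draw independent offsets $\omega_j$ uniformly from $\{1,\dots,M\}$. In cell $j$, draw $B\sim\mathrm{Bernoulli}((H-a_j)/\delta)$ and set
$$Q=a_j+\delta B,\qquad P=a_j+\delta\,\frac{\omega_j+B}{M+2}.$$
Every choice of offsets gives a structure with gap $(1+o(1))W\delta^2/12$. Choose $\delta$ as in Step 2.

Condition on the current $H$, in cell $j$, and clip $\hat Q$ to that cell. Make two modifications. First, let the earlier samples use an independent copy of $\omega_j$. This matters only if one of them falls in cell $j$, which has probability $O(m\delta)$. Second, replace $\omega_j+B$ by $\omega_j$ in the current $P$. This changes the joint law of $B$ and the inputs by at most $1/M$ in total variation.

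The inputs are now independent of $B$. In the original experiment, the conditional mean squared error is therefore at least $\operatorname{Var}(Q\mid H)-\delta^2(1/M+O(m\delta))$. The average tax is at least $(1-O(1/M)-o(1))\Delta$. Again let $M\to\infty$.

**Step 4: Many labels.** We need only the classical isotonic rate (see Zhang, 2002), which has a short direct proof here. Sort the $n$ labeled contexts and the current one by $P$, breaking ties at random. Split the list into consecutive groups of sizes between $k$ and $2k$, where $k=\lceil n^{2/3}\rceil$. Output the mean of the labels in the current context's group, clipped to $J$.

The variance is at most $1/(k-1)$. The squared bias is at most the range of $Q$ in the group, and these ranges sum to at most one. Given the sorted values, the current context lies in any specified group with probability at most $2k/(n+1)$. The tax is $O(n^{-2/3})=o(\Delta)$. ∎

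**Remark.** The constant $1/2$ does not depend on flat pieces of $g$. In Step 2, replace $Q$ by $(1-\eta)Q+\eta P$, which is strictly increasing in $P$. Since $P$ is an average of the original forecasts $Q$ over phases, calibration and the gap bound persist. The lower bound loses only a factor $(1-\eta)^2$.

### A.3 Proof of Proposition 4.3

Suppose that $f$ recovers a positive fraction, and clip it to $J$. For $[s,s+\ell]\subseteq J$, define a structure as follows.

- If $H<s$, set $Q=H$ and $P=H/4$.
- If $H>s+\ell$, set $Q=H$ and $P=(3+H)/4$.
- If $H=s+\ell t$ with $t\in[0,1]$, draw $B\sim\mathrm{Bernoulli}(t)$ and set $Q=s+\ell B$ and $P=(1+B)/3$.

The gap is positive and $O(\ell^3)$. Define
$$\psi(x,t)=\mathbb E_{B\sim\mathrm{Bernoulli}(t)}\Big(f\big(\tfrac{1+B}3,\,x,\,\tfrac{1+t}3\big)-x\Big)^2,$$
which does not depend on $s$ or $\ell$. From $\mathrm{Tax}\le\mathrm{Gap}$ we get $\mathbb E(f-H)^2=O(\ell^3)$, and hence $\int_0^1\psi(s+\ell t,t)\,dt=O(\ell^2)$.

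Integrating over $s$ and letting $\ell\to0$ shows that $\psi=0$ almost everywhere. For fixed $\ell$ and almost every $s$, the rule therefore outputs $H$ almost surely on $\{s\le H\le s+\ell\}$. Then $\mathrm{Tax}\ge\mathrm{Gap}>0$, a contradiction. ∎

### A.4 Proof of Theorem 4.4

**Part (a).** If $\bar\mu=0$, the gap is zero and Theorem 4.1(a) applies. Otherwise, doubling implies that $\mu$ charges every interval and has no atoms in $(0,1)$. Since $K\ge0$, we have $q=b$ almost everywhere on the ranks belonging to atoms at $0$ and $1$. Thus
$$\mathrm{Tax}(R)=\int_{(0,1)}D(\tau(x),x)\,\mu(dx).$$
Write $h(x)=\tau(x)-x$ and $C_1=4(1+C_0)$. Constants below depend only on $C_0$.

**Step 1: Displacements near the boundary.** For $x\le1/4$, the inequality $K(F(2x))\ge0$ gives
$$\tau(x)\,\mu[x,2x]\le\int_{[0,2x]}z\,\mu(dz)\le2(1+C_0)\,\bar\mu[x,2x]\le C_1x\,\mu[x,2x].$$
So $\tau(x)\le C_1x$, which is also trivially true for $x>1/4$. Symmetrically, $1-\tau(x)\le C_1(1-x)$. Hence $|h(x)|\le C_1\min(x,1-x)$.

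**Step 2: Covering the tax.** Concavity of $1/w$ gives $w(x+\lambda h)\le w(x)/(1-\lambda)$ for $0\le\lambda<1$. Therefore
$$D(\tau(x),x)=h^2\int_0^1(1-\lambda)\,w(x+\lambda h)\,d\lambda\le w(x)h^2 .$$
For each $x$ with $h(x)>0$, choose a dyadic length $\ell$ with $h(x)/(8C_1)<\ell\le h(x)/(4C_1)$. Let $I^-$ be the dyadic interval of that length containing $x$, and let $I=[s_I,s_I+\ell)$ be its right neighbor. Then
$$\tau(s_I)\ge\tau(x)\ge x+2\ell\ge s_I+\ell .$$
By Step 1, the distance from $I^-\cup I$ to $\{0,1\}$ is at least its length. So the positive concave functions $1/w(z)$ and $z(1-z)$ vary on it by at most a factor of two.

Let $\mathcal I$ be the set of intervals $I$ obtained in this way. The points with $h>0$ contribute at most
$$C\sum_{I\in\mathcal I}w(s_I)\,|I|^2\,\mu(I^-) \tag{6}$$
to the tax.

**Step 3: Charging the gain.** By (3) and (4),
$$\mathrm{Gap}-\mathrm{Tax}(R)\ge\iiint\mathbf 1\{x<z<y<\tau(x)\}\,w(x)\,\mu(dz)\,dy\,dx.$$
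For $I\in\mathcal I$, the indicator equals one when $x$ lies in the first quarter of $I$, $z$ in its second quarter, and $y$ in its right half. These regions are disjoint, because $I$ is the smallest dyadic interval containing both $x$ and $y$. By doubling, the second quarter has $\mu$-mass at least $c\,\mu(I^-)$.

So the gain is at least a constant multiple of (6). The points with $h<0$ are handled symmetrically. This proves $\mathrm{Gap}-\mathrm{Tax}(R)\ge c\,\mathrm{Tax}(R)$.

**Part (b).** We build two structures with the same observable law and very different gaps.

**Step 1: Locating a sharp drop in mass.** Fix an integer $N\ge2$. After a reflection if necessary, there are $x_0$, $\ell$ and $t=x_0+2\ell$ with
$$\bar\mu[x_0,x_0+\ell]>(1+N^2)^N\,\bar\mu[x_0+\ell,t].$$
Put $x_i=x_0+i\ell/N$. Some $1\le i\le N$ has $\bar\mu[x_{i-1},t]>(1+N^2)\bar\mu[x_i,t]$. With $c=x_i$, this says $\bar\mu[x_{i-1},c)>N^2\bar\mu[c,t]$.

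Let $s=\max(0,c-2\ell/N)$, and define $\nu(dx)=(x-s)(t-x)\mu(dx)$ on $[s,t]$. Its density with respect to $\bar\mu$ is
$$\frac{x-s}x\cdot\frac{t-x}{1-x}.$$
The second factor is nonincreasing. From $[x_{i-1},c)$ to $[c,t]$, the first grows by at most a factor $3N$. Indeed, it is constant if $s=0$, and otherwise $x-s$ stays in $[\ell/N,3\ell]$. Hence $\nu[c,t]\le(3/N)\,\nu[s,t]$ and $\nu[s,t]>0$.

**Step 2: The two structures.** When $H\notin[s,t]$, set $Q_1=Q_2=H$. Otherwise let $Q_2\in\{s,t\}$ have conditional mean $H$, and set
$$Q_1=H+\lambda(H)(Q_2-H),\qquad
\lambda(x)=\begin{cases}(c-x)/(t-x),&x<c,\\ (x-c)/(x-s),&x\ge c.\end{cases}$$
Then $Q_2=s$ implies $Q_1\in[s,c]$, and $Q_2=t$ implies $Q_1\in[c,t]$. The possible pairs $(Q_1,Q_2)$ thus form a chain, so both coordinates are nondecreasing functions of $P=(Q_1+Q_2)/2$. This gives two structures with the same law of $(P,H)$.

We have $\mathrm{Gap}_2=\nu[s,t]$. Since $\lambda\le2/N$ on $[s,c)$ and $\lambda\le1$ on $[c,t]$,
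$$\mathrm{Gap}_1\le\epsilon_N\,\mathrm{Gap}_2,\qquad \epsilon_N=4/N^2+3/N.$$
A rule with $\mathrm{Tax}_1\le\mathrm{Gap}_1$ has $\|\hat Q-H\|_{L^2}\le2\sqrt{\mathrm{Gap}_1}$. Consequently $\sqrt{\mathrm{Tax}_2}\ge(1-2\sqrt{\epsilon_N})\sqrt{\mathrm{Gap}_2}$. Let $N\to\infty$. ∎

### A.5 Proof of Theorem 4.5

Since $Q$ is ratio-monotone, the Pythagorean inequality gives $\mathrm{Tax}(\Pi)\le\mathrm{Gap}-\mathbb E\|\Pi-H\|_2^2$, as in Charikar et al. (2024). To bound the misfit from below, write
$$X=Q-H,\qquad r=(d-1)\|\Pi-H\|_\infty,$$
and let $X^+,X^-$ be the coordinatewise positive and negative parts of $X$.

**Step 1: Comparing two contexts.** Fix a token $y$. Let $v$ have coordinate $1$ at $y$ and $-1/(d-1)$ elsewhere. Suppose that two contexts satisfy $H'=H-av$ with $a>r+r'$. For every $z\ne y$,
$$\Pi'_z-\Pi_z\ge\frac{a-r-r'}{d-1}>0 .$$
By (1) applied to $\Pi$, a token minimizing $P'_z/P_z$ has $\Pi'_z\le\Pi_z$. That token must be $y$. Applying (1) to $Q$ now gives $Q'_y\le Q_y$.

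**Step 2: A maximal inequality.** Decompose the simplex into segments parallel to $v$, each parametrized by $t=H_y\in[0,t_{\max}]$. On a segment, let
$$\psi(t)=\mathbb E\big[r(4r+X_y^+)\mid H\big],$$
extended by zero outside. By Fubini's theorem, at almost every point of almost every segment, $\mathbb E[X\mid H]=0$ and the conditional law is carried by the set on which (1) holds for both $Q$ and $\Pi$.

Take a context at $t$ with $h:=X_y^->8r$. Since $Q_y\ge0$, we have $t\ge h$, so $[t-h/2,t-h/4]$ lies in the segment. Let $t'$ belong to this interval. By Step 1, a context at $t'$ with $r'<h/8$ has $X'_y\le t-h-t'\le-h/2$. Thus every context at $t'$ satisfies
$$X'_y\le-\frac h2+\mathbf 1\{r'\ge h/8\}\Big(\frac h2+X_y'^+\Big)\le-\frac h2+\frac{8r'}h\big(4r'+X_y'^+\big).$$
Taking conditional means gives $\psi(t')\ge h^2/16$ for almost every such $t'$. Averaging $\sqrt\psi$ over $[t-h/2,t]$ yields $h\le8\,\mathcal M\sqrt\psi\,(t)$.

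Hence $(X_y^-)^2\le64r^2+64(\mathcal M\sqrt\psi)^2$ almost surely. Apply (2) on each segment. The density bound costs a factor $\Lambda$, so
$$\mathbb E(X_y^-)^2\le64\,\mathbb Er^2+256\Lambda\,\mathbb E\psi\le1088\Lambda\,\mathbb Er^2+256\Lambda\,\mathbb E[rX_y^+]. \tag{7}$$

**Step 3: Summing over tokens.** The coordinates of $X$ sum to zero, so $\|X^+\|_1=\|X^-\|_1\le\sqrt{d-1}\,\|X^-\|_2$. Put $S^2=\mathbb E\|X^-\|_2^2$ and $A^2=d\,\mathbb Er^2$. Summing (7) and applying Cauchy–Schwarz gives
$$S^2\le1088\Lambda A^2+256\Lambda AS,$$
so $S\le261\Lambda A$. Finally,
$$\mathrm{Gap}\le dS^2\le(261\Lambda d^2)^2\,\mathbb E\|\Pi-H\|_2^2 .$$

**Step 4: The upper bound on $\rho^*$.** We round cumulative probabilities with common randomness, as in systematic sampling. Let $C_k=H_1+\dots+H_k$, with $C_0=0$. Use Lemma A.2 with the logistic $\gamma$ and a single $\xi$, and set $Z_k=Z(C_k,\xi)$ for $1\le k<d$. Define
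$$\log(P_k/P_{k+1})=Z_k,\qquad Q_y=r_\theta(Z_y)-r_\theta(Z_{y-1}),$$
where $r_\theta(Z_0)=0$ and $r_\theta(Z_d)=1$ by convention.

Then $Q$ lies in the simplex and $\mathbb E[Q\mid H]=H$. If $y$ maximizes $P'_y/P_y$, then $Z'_y\ge Z_y$ and $Z'_{y-1}\le Z_{y-1}$ whenever these are defined. So (1) holds. The law of $(P,H)$ does not depend on $\theta$.

Draw $\theta$ uniformly, and let $\bar Q$ be the average of $Q$ over $\theta$. The average gain of any rule over the helper equals $\mathbb E\|\bar Q-H\|_2^2-\mathbb E\|\bar Q-\hat Q\|_2^2$. The average gap is at least $\mathbb E\|Q-\bar Q\|_2^2$. Therefore
$$\rho^*\le\frac{\mathbb E\|\bar Q-H\|_2^2}{\mathbb E\|Q-\bar Q\|_2^2}. \tag{8}$$
Let $\sigma(x)=x(1-x)$, so that $\gamma'=\sigma\circ\gamma$. Let $\zeta_k$ be the fractional part of $\theta-Z_k/\delta$, which is uniform given $(H,\xi)$. Taylor expansion of (5) and of $r_\theta(Z_k)=\gamma(Z_k+\delta\zeta_k)$ gives, uniformly,
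$$r_\theta(Z_k)-C_k=\delta\,\sigma(C_k)(\zeta_k-\xi)+O(\delta^2).$$
As $\sigma$ is 1-Lipschitz, the numerator of (8) is at most $\frac{\delta^2}{12}\,\mathbb E\sum_yH_y^2+o(\delta^2)$.

For $2\le k<d$, the conditional covariance of $\zeta_k$ and $\zeta_{k-1}$ is a continuous, periodic, mean-zero function of $(Z_k-Z_{k-1})/\delta$. Pointwise, $Z_k=\gamma^{-1}(C_k)-\delta\xi+o(\delta)$, and $\gamma^{-1}(C_k)-\gamma^{-1}(C_{k-1})$ has a density. By the Riemann–Lebesgue lemma, the cross terms in the denominator are $o(\delta^2)$. The denominator is thus $\frac{\delta^2}6\,\mathbb E\sum_{k=1}^{d-1}\sigma(C_k)^2+o(\delta^2)$.

For a uniform helper, $C_1,\dots,C_{d-1}$ are the order statistics of $d-1$ independent uniforms. Then $\mathbb E\sum_yH_y^2=2/(d+1)$ and $\mathbb E\sum_k\sigma(C_k)^2=(d-1)/30$. Changing the density multiplies their ratio by at most $\Lambda$. Letting $\delta\to0$ in (8) gives $\rho^*\le30\Lambda/(d^2-1)$. ∎

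### A.6 Rank Transfer under Relaxed Assumptions

**Proposition A.3.** *Take binary outcomes, quadratic loss, and any joint law with $H$ uniform on $[0,1]$. Let $Q=\mathbb E[Y\mid P,H]$. Suppose that $\|\mathbb E[Y\mid H]-H\|_{L^2}\le\epsilon$ and that $\|Q-g(P)\|_{L^2}\le\eta$ for some nondecreasing $g$ with values in $[0,1]$. Then*
$$\sqrt{\mathrm{Tax}(R)}\le\sqrt{\mathrm{Gap}/2}+3\epsilon+5\eta .$$

*Proof.* Here $R=U$. Write $g(P)=q(U)$ and $e(x)=\mathbb E[g(P)\mid H=x]-x$, so that $\|e\|_2\le\epsilon+\eta$. As before,
$$K(u)=\mathbb E\big[g(P)(\mathbf 1\{U>u\}-\mathbf 1\{H>u\})\big]=\int_u^1(q(s)-s-e(s))\,ds\ge0 .$$
Let $e^*$ be the larger of the left and right maximal functions of $e$. By (2), $\|e^*\|_2\le2\sqrt2(\epsilon+\eta)$. Put $h(u)=q(u)-u$. Comparing $K(u)$ with $K(q(u))\ge0$ gives
$$K(u)\ge h(u)^2/2-|h(u)|\,e^*(u).$$
Therefore
$$\mathbb E(g(P)-H)^2=\|h\|_2^2+2\int_0^1K\ge2\|h\|_2^2-2\|h\|_2\|e^*\|_2 .$$
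The left side is at most $(\sqrt{\mathrm{Gap}}+\eta)^2$, so $\|h\|_2\le(\sqrt{\mathrm{Gap}}+\eta)/\sqrt2+\|e^*\|_2$. The claim follows from $\sqrt{\mathrm{Tax}(R)}\le\|h\|_2+\eta$. ∎
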